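# Integrality Gaps for MIR Closures of Extended Formulations with Low-Degree Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the integrality gap mixed-integer rounding (MIR) cuts can close when the formulation may be chosen freely. We consider Boolean maximum constraint satisfaction problems, and formulations in which the instance enters only through the objective. The constraints and continuous variables are arbitrary, and the integer variables are polynomials of bounded degree in the solution. We show that $r$ rounds of MIR cuts on such a formulation, with $N$ inequalities and $n$ Boolean variables, are matched up to an additive $\varepsilon$ by one linear program with $Nn^{O_\varepsilon(r+1)}$ inequalities. The simulation extends to cuts that use $k$ integer linear forms, and to branching on variables that depend on boundedly many bits. Consequently, for every $\eta>0$ there is a $\delta>0$ such that, on any such formulation of Max-Cut of size $2^{n^\delta}$, branch-and-cut with $2^{n^\delta}$ nodes and $n^\delta$ rounds of cuts per path leaves an integrality gap of at least $2-\eta$. Analogous bounds hold for Max-3XOR and Max-3SAT. The lower bounds are unconditional.

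## 1 Introduction

Consider a mixed-integer set

$$P=\{(v,x)\in Q \;:\; x\in \mathbb Z^p\},$$

where $Q$ is a polyhedron. Its MIR closure consists of the points of $Q$ that satisfy every MIR inequality, and it coincides with the split closure [10, 21]. Dash, Günlük and Lodi [12] and Balas and Saxena [1] optimized approximately over this closure for the MIPLIB 3.0 instances. On average they closed about 59% and 71% of the integrality gap, respectively, at a considerable computational cost.

These experiments suggest two questions. Can a bound of the same quality be obtained without solving the separation problem, which is NP-hard [6]? And can a better formulation make the closure strong on every instance of a hard problem?

For general 0-1 programs, the first question probably has a negative answer. Del Pia [14] shows that feasibility over polytopes of Chvátal rank one is as hard as lattice problems. The second has a positive answer if size is ignored. Bodur, Dash and Günlük [2] show that adding continuous variables can make the split closure of any 0-1 mixed-integer set integral.

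Two kinds of lower bounds bear on the second question. The first kind fixes the formulation and allows cuts [3, 5, 9, 11]. Closest to our work is the paper of Singh and Talwar [25], who show that the gaps of standard relaxations of Max-Cut and other problems survive Chvátal–Gomory cuts of large rank. The second kind allows any small formulation but no cuts [8, 16, 20]. In particular, Kothari, Meka and Raghavendra [19] show that linear programs for Max-Cut of size $2^{n^\delta}$ have gap almost 2. Cevallos, Weltge and Zenklusen [7] extend bounds of this kind to formulations with few integer variables. Neither kind covers a reformulation followed by cuts. One round of cuts can be exponentially stronger than an extended formulation, as the matching polytope shows [23].

We answer both questions for Boolean maximum constraint satisfaction problems (Max-CSPs), under one main assumption: the integer variables are polynomials of low degree in the solution. This allows node variables, edge variables and the product variables of lift-and-project reformulations. The continuous variables and the constraints are unrestricted, and so are the coefficients of the cuts.

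Our main result, Theorem 9, constructs one linear program that is, up to a small additive error, at least as tight as every branch-and-cut tree with given parameters. The trees may use MIR cuts and multi-row cuts, and may branch on variables that depend on few bits. For standard formulations the linear program is a Sherali–Adams relaxation, so the bound given by any fixed number of rounds can be matched within $\varepsilon$ in polynomial time. For general formulations, the theorem and [19] give gaps of $2-\eta$ for Max-Cut and Max-3XOR, and $8/7-\eta$ for Max-3SAT. These are the ratios already attained by a random assignment. We do not obtain such gaps for completely arbitrary integer variables; Section 5.3 covers several further classes and says what remains open.

The proof uses some familiar ideas. Showing that a point survives a closure because nearby points are feasible goes back to [9] and [5], and [25] applies this to Sherali–Adams solutions. Lowering the degree of a polynomial by fixing its top-degree monomials is an argument of Nisan and Smolensky (see [4]). The flatness theorem is applied to mixed-integer formulations in [7]. What we add is a relaxation that records a solution together with a noisy copy of it. This makes the protection argument work in an arbitrary extended space, and for many linear forms at once.

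Section 2 defines formulations and trees, and Section 3 introduces the relaxation. Section 4 proves the simulation theorem. Section 5 derives the integrality gaps.

## 2 Formulations and branch-and-cut trees

### 2.1 Formulations

Let $X=\{0,1\}^n$. A *constraint* is a function $X\to\{0,1\}$ that depends on at most $q$ coordinates, where $q$ is fixed. A Max-CSP specifies the allowed constraints. An *instance* $f$ is a convex combination of allowed constraints, and $\operatorname{opt}(f)=\max_{b\in X}f(b)$.

**Definition 1** A *formulation* of size $N$ consists of

- a polyhedron $Q=\{z=(v,x): s_j(z)\ge 0,\ j=1,\dots,N\}$, where the $s_j$ are affine;
- for each $b\in X$, a point $z(b)=(v(b),x(b))\in Q$ with $x(b)$ integral;
- for each instance $f$, an affine function $w_f$ with $w_f(z(b))=f(b)$ for all $b\in X$.

It has *degree at most* $d$ if each coordinate of $x(b)$ is a multilinear polynomial in $b$ of degree at most $d$.

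These polynomials take integer values on $X$, so their coefficients are integers by Möbius inversion. Nothing is assumed about $v(b)$. In a *semidefinite formulation* of size $N$, the inequalities are replaced by $M(z)\succeq0$, where $M$ is an affine map to symmetric matrices of order $N$.

A formulation without integer variables is called a *relaxation*, and its value on $f$ is $\sup_Q w_f$. This is the model of [8, 19, 20].

For example, the usual formulation of Max-Cut has integer variables $b_i$ and $b_i+b_j-2b_ib_j$. It has degree 2, and this remains true after any continuous variables and valid constraints are added.

### 2.2 Closures and trees

For a convex set $K$ and an integer $k\ge1$, let

$$\operatorname{cl}_k(K)=\bigcap_{\Pi}\ \operatorname{conv}\{(v,x)\in K:\ \Pi x\in\mathbb Z^k\},$$

where $\Pi$ ranges over all integer matrices with $k$ rows. This is the lattice closure studied by Dash, Günlük and Morán [13].

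Every MIR cut is a split cut, so $\operatorname{cl}_1(K)$ is contained in the MIR closure of a polyhedron $K$. Likewise, $\operatorname{cl}_k(K)$ satisfies all $k$-branch split cuts and all intersection cuts from $k$ tableau rows. Lower bounds for $\operatorname{cl}_k$ therefore apply to all these families.

**Definition 2** A *$(T,r,k,d)$-tree* is a rooted tree with at most $T$ nodes, each carrying a convex set. The root carries $Q$. An internal node carrying $K$ is of one of two types.

- A *cutting node* has one child, which carries $\operatorname{cl}_k(K)$.
- A *branching node* has two children, which carry $K\cap\{\pi x\le\beta\}$ and $K\cap\{\pi x\ge\beta+1\}$. Here $\pi$ and $\beta$ are integral, and $\pi x(b)$ depends on at most $d$ coordinates of $b$.

Every path from the root contains at most $r$ cutting nodes. The *bound* of the tree for $f$ is the supremum of $w_f$ over the sets at its leaves.

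The tree may depend on $f$. Every point $z(b)$ survives in some leaf, so the bound is at least $\operatorname{opt}(f)$. A path of $r$ cutting nodes represents $r$ rounds of cuts without branching.

## 3 The perturbed relaxation

Fix a formulation, a number $0<\varepsilon\le1/2$ and an integer $D\ge q$. Given $b\in X$, let $b'$ be obtained by flipping each coordinate independently with probability $\varepsilon$.

A *state* is a triple $\omega=(S,\alpha,\sigma)$ with $S\subseteq\{1,\dots,n\}$ and $\alpha,\sigma\in\{0,1\}^S$. It records the values of $b$ and $b'$ on $S$. We write $|\omega|=|S|$ and $X_\omega=\{b\in X:b_S=\sigma\}$. For a function $g$ on $X$, possibly vector- or matrix-valued, define

$$(K_\omega g)(b)=\mathbf 1[b_S=\alpha]\cdot \mathbb E\big[\,g(b')\,\mathbf 1[b'_S=\sigma]\ \big|\ b\,\big].$$

The *perturbed relaxation* has as its variable a linear functional $L$ on $\mathbb R^X$, applied entry-wise to vectors and matrices. It is the linear program

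$$
\begin{aligned}
\max\quad & L(f)\\
\text{s.t.}\quad & L(1)=1,\\
& L(K_\omega 1)\ge0,\quad L\big(K_\omega\, s_j(z(\cdot))\big)\ge0\qquad (|\omega|\le D,\ j=1,\dots,N).
\end{aligned}\tag{1}
$$

For a semidefinite formulation, the last inequalities become $L(K_\omega M(z(\cdot)))\succeq0$.

Evaluation at any $b\in X$ is feasible and has objective value $f(b)$, so (1) is a relaxation. There are at most $(4n+1)^D$ states with $|\omega|\le D$. Its size is therefore at most

$$(N+1)(4n+1)^D+2. \tag{2}$$

Call a feasible $L$ *positive* if $p_\omega:=L(K_\omega1)>0$ whenever $|\omega|\le D$. The uniform average over $X$ is positive. Mixing with it shows that positive solutions approach the value of (1). For positive $L$ we write

$$g_\omega=L(K_\omega g)/p_\omega .$$

In particular, $z_\omega$ is a point in the space of $Q$. Every affine function $h$ satisfies $h(z_\omega)=(h\circ z)_\omega$.

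Let $R$ be disjoint from $S$, with $|S|+|R|\le D$. To *reveal* $R$ is to move from $\omega$ to a random extension $\omega'$ on $S\cup R$, chosen with probability $p_{\omega'}/p_\omega$.

**Lemma 3** *Let $L$ be positive and $|\omega|\le D$.*

1. *$z_\omega\in Q$.*
2. *Revealing $R$ defines a probability distribution, and $g_\omega=\mathbb E\, g_{\omega'}$ for every $g$. Given $\alpha_R$, the vector $\sigma_R$ is obtained from $\alpha_R$ by independent flips of probability $\varepsilon$.*
3. *If $g$ is constant on $X_\omega$, then $g_\omega$ is that constant. If $g$ is real-valued and depends on at most $D-|\omega|$ coordinates, then $g_\omega$ lies between the minimum and the maximum of $g$ on $X_\omega$.*
4. *Suppose that $g$ has degree $e$ on $X_\omega$. For fixed $\alpha_R$, the number $g_{\omega'}$ is a multilinear polynomial of degree at most $e$ in $\sigma_R$. Each monomial of degree $e$ inside $R$ has the same coefficient in it as in the restriction of $g$ to $X_\omega$.*

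**Proof** Part 1 restates the constraints of (1).

For part 2, note that $K_\omega=\sum_{\omega'}K_{\omega'}$. Moreover, if $\omega'=(S',\alpha',\sigma')$ and $\alpha'$ and $\sigma'$ differ in $i$ places, then

$$p_{\omega'}=L(\mathbf 1[b_{S'}=\alpha'])\ \varepsilon^i(1-\varepsilon)^{|S'|-i}.$$

The first claim of part 3 is immediate. The second follows by revealing the coordinates on which $g$ depends.

For part 4, write $g=\sum_U c_U\prod_{i\in U}b_i$ on $X_\omega$, where the sets $U$ avoid $S$ and have at most $e$ elements. Since the flips are independent,

$$g_{\omega'}=\sum_U c_U\,\mu_{U\setminus R}\prod_{i\in U\cap R}\sigma_i,\qquad 
\mu_W=\frac{L\big(\mathbf 1[b_{S'}=\alpha']\prod_{i\in W}(\varepsilon+(1-2\varepsilon)b_i)\big)}{L(\mathbf 1[b_{S'}=\alpha'])}.$$

The numbers $\mu_W$ do not depend on $\sigma_R$, and $\mu_\emptyset=1$. A monomial of degree $e$ in $\sigma_R$ can only come from a set $U\subseteq R$. ∎

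Part 4 is the reason for recording both $b$ and $b'$. Whatever correlations $L$ has, they cannot cancel the effect of the noise on a top-degree monomial.

## 4 A proof that the perturbed points survive

We first show that a random point whose integer forms are well spread can be rounded without changing its mean. We then show that revealing a few coordinates makes every integer form either constant or well spread.

### 4.1 Rounding a random point

We use the flatness theorem in the following form [18]. There are numbers $F_k=O(k^2)$, with $F_k\ge1$, such that every nonempty compact convex set in $\mathbb R^l$, $l\le k$, that contains no integer point has width at most $F_k$ along some nonzero integer vector.

**Lemma 4** *Let $Z$ be a random point on a finite probability space, with values in a convex set $K$. Let $A$ be a linear map to $\mathbb R^l$, $1\le l\le k$, and put $Y=AZ$. Suppose that*

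$$\mathbb E\,|u\cdot Y-c|>2F_k\qquad\text{for all } u\in\mathbb Z^l\setminus\{0\},\ c\in\mathbb R .$$

*Then $\mathbb EZ\in\operatorname{conv}\{z\in K: Az\in\mathbb Z^l\}$.*

**Proof** Let $\Theta$ be the set of random variables $\theta$ with $|\theta|\le1$ and $\mathbb E\theta=0$. Define

$$H=\{\tfrac14\,\mathbb E[\theta Y]:\theta\in\Theta\}.$$

This set is compact, convex and symmetric about the origin. By linear programming duality,

$$\max_{\theta\in\Theta}\mathbb E[\theta\,u\cdot Y]=\min_c\mathbb E|u\cdot Y-c|.$$

Thus $H$ has width greater than $F_k$ along every nonzero integer vector, and every translate of $H$ contains an integer point.

Put $\bar y=\mathbb EY$. We claim that $\bar y$ is a convex combination of the integer points in $\bar y+2H$. If not, some vector $a$ satisfies $a\cdot(y-\bar y)>0$ at all those points. Let $h$ minimize $a\cdot h$ over $H$. The translate $\bar y+h+H$ lies in $\bar y+2H$ and contains an integer point $y$. By symmetry, $a\cdot(y-\bar y)\le0$, a contradiction.

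We can therefore write $\bar y=\sum_j\lambda_jy_j$, where $\lambda_j>0$, $\sum_j\lambda_j=1$, and each $y_j=\bar y+\frac12\mathbb E[\theta_jY]$ is integral, with $\theta_j\in\Theta$. Let $\bar\theta=\sum_j\lambda_j\theta_j$, and note that $\mathbb E[\bar\theta Y]=0$. The random variables

$$\varphi_j=1+\tfrac12(\theta_j-\bar\theta)$$

are non-negative, have mean 1, and satisfy $\sum_j\lambda_j\varphi_j=1$. Hence the points $z_j=\mathbb E[\varphi_jZ]$ lie in $K$, and $\sum_j\lambda_jz_j=\mathbb EZ$. Finally, $Az_j=\mathbb E[\varphi_jY]=y_j$. ∎

### 4.2 Spreading integer polynomials

Fix $d,k\ge1$, and set

$$\kappa=2F_k+1,\qquad B=\big\lceil 9\kappa^2(18/\varepsilon)^d\big\rceil,\qquad \Delta=(kd+1)Bkd. \tag{3}$$

**Lemma 5** *Let $g$ be a multilinear polynomial of degree $e$, $1\le e\le d$. Suppose that it has $B$ pairwise disjoint monomials of degree $e$ whose coefficients are at least 1 in absolute value. Let $\sigma$ be obtained from a fixed 0-1 vector by independent flips of probability $\varepsilon$. Then $\mathbb E|g(\sigma)-c|\ge\kappa$ for every real $c$.*

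**Proof** We can generate $\sigma$ by declaring each coordinate *free* with probability $2\varepsilon$, and resampling the free coordinates uniformly. Let $J$ be the number of the $B$ monomials whose coordinates are all free.

Condition on the set of free coordinates. In $\pm1$ variables, $G=g-c$ has degree at most $e$, and it has $J$ Fourier coefficients of absolute value at least $2^{-e}$. Therefore $\mathbb EG^2\ge4^{-e}J$. Bonami's inequality [22, Chapter 9] gives $\mathbb EG^4\le9^e(\mathbb EG^2)^2$, and Hölder's inequality gives $\mathbb EG^2\le(\mathbb E|G|)^{2/3}(\mathbb EG^4)^{1/3}$. Together they yield

$$\mathbb E|G|\ge3^{-e}(\mathbb EG^2)^{1/2}\ge6^{-d}\sqrt J .$$

The variable $J$ is binomial, with mean $\mu\ge B(2\varepsilon)^d\ge9\kappa^2\,36^d$. By Chebyshev's inequality, $J\ge\mu/2$ with probability at least $1/2$. Thus $\mathbb E\sqrt J\ge\sqrt\mu/3\ge 6^d\kappa$. ∎

Now let $t=(t_1,\dots,t_k)$ be multilinear polynomials of degree at most $d$. We consider their restrictions to a subcube, and give all constants degree 0. A set $W$ of unfixed coordinates is a *witness* for the subcube if every non-constant real combination $u\cdot t$ has a top-degree monomial inside $W$. Throughout, a polynomial "has" a monomial if its coefficient is nonzero.

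**Lemma 6** *There is a decision tree of depth at most $kd\cdot Bkd$ such that the subcube at each leaf has $B$ pairwise disjoint witnesses, each of size at most $kd$.*

**Proof** On the current subcube, let

$$V_e=\{u\in\mathbb R^k:\deg(u\cdot t)\le e\},\qquad e=0,\dots,d.$$

Choose disjoint witnesses of size at most $kd$ greedily. Suppose that we get stuck before finding $B$ of them, and let $U$ be the union of those found.

We claim that some non-constant $u\cdot t$ has all its top-degree monomials meeting $U$. Suppose not. Then, for each $e\ge1$, the coefficients of the degree-$e$ monomials avoiding $U$ are linear functions on $V_e$ whose common kernel is $V_{e-1}$. Some $\dim V_e-\dim V_{e-1}$ of them already have this kernel. Over all $e$, this selects at most $k$ monomials. Their coordinates form another witness, disjoint from $U$ and of size at most $kd$. This is a contradiction.

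Query all coordinates of $U$; there are at most $Bkd$. Whatever the answers, the degree of this combination $u\cdot t$ decreases, and no degree increases. So $\sum_{e=0}^{d-1}\dim V_e$ grows by at least one. This sum never exceeds $kd$, so we get stuck at most $kd$ times along any branch. ∎

### 4.3 One round of cuts

**Proposition 7** *Suppose that the formulation has degree at most $d$, that $L$ is positive, and that $|\omega|+\Delta\le D$. Let $K$ be a convex set containing $z_{\omega'}$ for every extension $\omega'$ of $\omega$ with $|\omega'|\le|\omega|+\Delta$. Then $z_\omega\in\operatorname{cl}_k(K)$.*

**Proof** Fix an integer matrix $\Pi$ with $k$ rows, and let $t(b)=\Pi x(b)$. Run the decision tree of Lemma 6 on $X_\omega$, answering each query by revealing the coordinate and reading its $\sigma$-value. By Lemma 3(2), $z_\omega$ is a convex combination of the points $z_\tau$ at the resulting states $\tau$. It suffices to show that each $z_\tau$ lies in $\operatorname{conv}\{(v,x)\in K:\Pi x\in\mathbb Z^k\}$.

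The vectors $u\in\mathbb Z^k$ for which $u\cdot t$ is constant on $X_\tau$ form a primitive sublattice. After multiplying $\Pi$ by a unimodular matrix, we may assume that $t_{l+1},\dots,t_k$ are constant on $X_\tau$, and that no nonzero integer combination of $t_1,\dots,t_l$ is constant there. This changes neither the witnesses nor the condition $\Pi x\in\mathbb Z^k$.

Let $K'$ be the convex subset of $K$ on which the last $k-l$ entries of $\Pi x$ equal these integer constants. Reveal the union $R$ of the $B$ witnesses, and let $Z=z_{\tau'}$ be the resulting random point. We have $|\tau'|\le|\omega|+\Delta$, so Lemma 3 gives $Z\in K'$ and $\mathbb EZ=z_\tau$. If $l=0$, we are done.

Otherwise, let $Y$ consist of the first $l$ entries of $\Pi x$ at $Z$, and take $u\in\mathbb Z^l\setminus\{0\}$. On $X_\tau$, the polynomial $g=\sum_{i\le l}u_it_i$ is non-constant and has integer coefficients. It has a top-degree monomial in each of the $B$ witnesses. Since $u\cdot Y=g_{\tau'}$, parts 2 and 4 of Lemma 3 allow us to apply Lemma 5 for each fixed $\alpha_R$. Averaging over $\alpha_R$, we obtain

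$$\mathbb E|u\cdot Y-c|\ge\kappa>2F_k\qquad\text{for all }c .$$

Lemma 4, applied to $K'$, completes the proof. ∎

Only the revealed coordinates lose their noise. A single perturbation therefore serves all the rounds, and $D$ needs to grow only linearly with $r$.

### 4.4 Branch-and-cut trees

For $T\ge2$ and $r\ge0$, set

$$m=\big\lceil\varepsilon^{-d}\ln(T/\varepsilon)\big\rceil,\qquad D=q+d(m+1)+r\Delta. \tag{4}$$

By (3), there is an absolute constant $C$ such that

$$D\le q+(C/\varepsilon)^{d+1}\,(rk^6+\log T). \tag{5}$$

**Lemma 8** *Suppose that the formulation has degree at most $d$, that $D$ is given by (4), and that $L$ is positive. Then the bound of every $(T,r,k,d)$-tree for $f$ is at least $f_\emptyset-\varepsilon$, where $\emptyset$ denotes the empty state.*

**Proof** We walk down the tree, starting with the empty state $\omega$.

- At a cutting node, move to the child.
- At a branching node, if all points $x(b)$, $b\in X_\omega$, lie on one side of the disjunction, move to that side.
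- At any other branching node, take a *proper step*: reveal the remaining coordinates on which $\pi x(b)$ depends, and move to the side that contains the new subcube.

The walk ends at a leaf, or *fails* immediately after its $m$-th proper step. In either case $|\omega|\le dm$.

In a proper step, each child has probability at least $\varepsilon^d$, by Lemma 3(2). For a fixed node, the probability of arriving there with the $m$-th proper step is therefore at most $(1-\varepsilon^d)^m$. So the walk fails with probability at most $T(1-\varepsilon^d)^m\le\varepsilon$.

Suppose that the walk ends at a leaf, in state $\omega$, without failing. We prove the following by induction along its path:

> If a node of the path has $j$ cutting nodes strictly above it, then its set contains $z_{\omega'}$ for every extension $\omega'$ of $\omega$ with $|\omega'|\le|\omega|+(r-j)\Delta$.

At the root, this is Lemma 3(1). Each branching inequality on the path holds at $z(b)$ for all $b\in X_\omega$. Since $|\omega'|+d\le D$, it holds at $z_{\omega'}$ by Lemma 3(3). At a cutting node, we apply Proposition 7 to each $\omega'$ with $|\omega'|\le|\omega|+(r-j-1)\Delta$. This completes the induction.

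In particular, $z_\omega$ lies in the set at the leaf, so the bound is at least $w_f(z_\omega)=f_\omega$.

By Lemma 3(2), the expectation of $f_\omega$ at the end of the walk is $f_\emptyset$. Applying Lemma 3(3) to each constraint shows that $0\le f_\omega\le1$, whether or not the walk fails. Hence $f_\emptyset$ is at most the bound plus $\varepsilon$. ∎

**Theorem 9** *Consider a linear or semidefinite formulation of a Boolean Max-CSP of arity $q$, with size $N$ and degree at most $d$. Let $0<\varepsilon\le1/2$, and let $D$ be given by (4). Then (1) is a relaxation of the same kind, of size at most $(N+1)(4n+1)^D+2$. For every instance $f$ and every $(T,r,k,d)$-tree, its value $\operatorname{val}(f)$ satisfies*

$$\operatorname{opt}(f)\ \le\ \operatorname{val}(f)\ \le\ (\text{bound of the tree for } f)+(q+1)\varepsilon .$$

**Proof** The size and the first inequality were established in Section 3. For the second inequality, let $L$ be positive.

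A non-negative function of at most $q$ coordinates is a non-negative combination of functions $K_\omega1$ with $|\omega|\le q$. So $L$ is non-negative on it. For a constraint $g$, both $1-g$ and $K_\emptyset g-(1-\varepsilon)^qg$ are such functions. Therefore $L(f)\le1$ and

$$f_\emptyset=L(K_\emptyset f)\ge(1-\varepsilon)^qL(f)\ge L(f)-q\varepsilon .$$

Now apply Lemma 8, and take the supremum over positive $L$. ∎

## 5 Integrality gaps

### 5.1 Standard formulations

Let $\operatorname{SA}_h(f)$ be the value of the Sherali–Adams relaxation of level $h$. It is the maximum of $L(f)$ over the functionals with $L(1)=1$ that are non-negative on all non-negative functions of at most $h$ coordinates. It can be computed by a linear program of size $n^{O(h)}$.

**Corollary 10** *Consider a linear formulation of degree at most $d$ in which each slack $s_j(z(b))$ depends on at most $d$ coordinates of $b$. With $D$ as in (4), every $(T,r,k,d)$-tree has bound at least $\operatorname{SA}_{D+d}(f)-(q+1)\varepsilon$, for every instance $f$.*

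**Proof** The functions appearing in the inequalities of (1) are non-negative and depend on at most $D+d$ coordinates. So every Sherali–Adams functional of level $D+d$ is feasible for (1). ∎

For these formulations, and for fixed $d$, $r$, $k$ and $\varepsilon$, we can thus compute in polynomial time a valid bound that is at most $\varepsilon$ worse than the bound after $r$ rounds. No cut has to be separated.

The corollary also gives exponential lower bounds. For every $\eta>0$ there are Max-3XOR instances with $\operatorname{opt}(f)\le1/2+\eta$ and $\operatorname{SA}_h(f)=1$ for some $h=\Omega(n)$ [24]. For fixed $d$ and $k$, a tree on such a formulation needs $r+\log T=\Omega(n)$ to bring the bound below $1-\eta$ on these instances.

The additive error cannot be removed.

**Example 11** For each possible constraint $b_i+b_j+b_l\equiv\beta \pmod 2$, introduce integer variables $e\in\{0,1\}$ and $y$, together with the equation

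$$b_i+b_j+b_l+e=\beta+2y.$$

Both variables are functions of three bits, and $e$ indicates that the constraint is violated.

An unsatisfiable instance has a set $U$ of constraints whose sum is $0\equiv1$. Adding their equations gives $\sum_Ue=1+2t$ for an integer affine form $t$. Thus $t\ge-1/2$, and rounding gives the cut $\sum_Ue\ge1$. One round therefore yields a bound below 1, even on instances where $\operatorname{SA}_h(f)=1$ for some $h=\Omega(n)$. ∎

### 5.2 Extended formulations

Let $\gamma=2$ for Max-Cut and Max-3XOR, and $\gamma=8/7$ for Max-3SAT. Kothari, Meka and Raghavendra [19] prove the following for each of these problems. For every $\eta>0$ there is a $\delta_0>0$ such that, for all large $n$, every linear relaxation of size at most $2^{n^{\delta_0}}$ has value at least $(\gamma-\eta)\operatorname{opt}(f)$ on some instance $f$.

**Theorem 12** *Consider Max-Cut, Max-3XOR or Max-3SAT. For every $\eta>0$ there is a $\delta>0$ such that the following holds for all large $n$. Let*

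$$N,\,T\le2^{n^\delta},\qquad r,\,k\le n^\delta,\qquad d\le\delta\log n .$$

*Then every linear formulation of size $N$ and degree at most $d$ has an instance $f$ on which every $(T,r,k,d)$-tree has bound at least $(\gamma-\eta)\operatorname{opt}(f)$.*

**Proof** We may assume that $\eta<1$. Take $\delta_0$ corresponding to $\eta/2$, and let $\varepsilon=\eta/(4(q+1))$. For small enough $\delta<\delta_0$, inequality (5) gives $D\le n^{\delta_0/2}$. The size (2) is then at most $2^{n^{\delta_0}}$ for large $n$.

So some instance has $\operatorname{val}(f)\ge(\gamma-\eta/2)\operatorname{opt}(f)$. Every instance of these problems has $\operatorname{opt}(f)\ge1/2$, and hence $(q+1)\varepsilon\le(\eta/2)\operatorname{opt}(f)$. Theorem 9 gives the claim. ∎

This can be read in terms of the measure reported in [12]. Suppose that the initial relaxation of Max-Cut gives a bound of at most 1, as the usual one does. On the instance of Theorem 12, the tree improves the bound by at most $\eta/2$, while the initial gap is at least $(1-\eta)/2$. The fraction of the gap closed is therefore at most $\eta/(1-\eta)$.

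Lee, Raghavendra and Steurer [20] show that, for every $\eta>0$ and some $\delta_0>0$, semidefinite relaxations of Max-3SAT of size $n^{\delta_0\log n/\log\log n}$ cannot achieve the ratio $8/7-\eta$. The same proof therefore gives the following.

**Corollary 13** *For all $\eta>0$ and fixed $d$, there is a $\delta>0$ such that the following holds for infinitely many $n$. Let $\lambda=\delta\log n/\log\log n$, and suppose that $rk^6+\log T\le\lambda$. Then every semidefinite formulation of Max-3SAT of size at most $n^\lambda$ and degree at most $d$ has an instance $f$ on which every $(T,r,k,d)$-tree has bound at least $(8/7-\eta)\operatorname{opt}(f)$.*

Stronger semidefinite lower bounds have recently been announced [15]. We do not use them, but any bound in the model of Definition 1 transfers through Theorem 9 in the same way.

### 5.3 Other integer variables

The degree only has to be small after a suitable restriction. This covers many integer variables of high degree, such as unbounded conjunctions or the binary digits of a few sums.

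**Corollary 14** *Fix a constant $a$. Theorem 12 holds, with $\delta$ depending also on $a$, if the degree assumption is replaced by any one of the following. The trees may then branch on any integer variable.*

1. *There are at most $n^a$ integer variables, and each is a 0-1 function of $b$ computed by an AND/OR/NOT circuit of depth at most $a$ and size at most $n^a$.*
2. *Each integer variable is determined by at most $a$ coordinates of $b$, together with the values of a common list of at most $\sqrt n$ linear forms. The coefficients of these forms are integers of absolute value at most $n^a$.*
3. *There are at most $n^a$ integer variables, and as a set of functions on $X$ they are closed under permutations of the coordinates.*

**Proof** In each case we find a map $y\mapsto b(y)$ from $\{0,1\}^{n'}$ to $X$, with $n'\ge n^{1/3}$, that has three properties.

- Each coordinate of $b(y)$ is a constant, some $y_i$, or some $1-y_i$.
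- Each $y_i$ occurs as a coordinate of $b(y)$.
- Each integer variable depends on a bounded number of the $y_i$.

Place instances on the coordinates where the $y_i$ occur. The points $z(b(y))$ then make $Q$ a formulation of bounded degree on $n'$ variables, and Theorem 12 applies to it.

In case 1, the map is a restriction given by Håstad's switching lemma [17]. We use the standard consequence that polynomially many circuits of constant depth and polynomial size can be simultaneously reduced to decision trees of constant depth, with at least $n^{1/3}$ variables left free.

In case 2, divide the coordinates into blocks of size $\ell=O(\sqrt n\log n)$, where $2^\ell>(2n^{a+1}+1)^{\sqrt n}$, and set leftover coordinates to zero. Each block has two distinct assignments that contribute equally to all the listed forms. Let $y_i$ choose between them in block $i$. Label them so that one coordinate where they differ equals $y_i$. All the listed forms are then constant.

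In case 3, each integer variable is determined by a bounded number of coordinates and by $\sum_ib_i$ [8, Section 4]. This is a special case of case 2. ∎

We have not been able to remove the assumption on the integer variables altogether. Whether some polynomial-size formulation of Max-Cut with unrestricted integer variables has an MIR closure with gap below $2-\eta$ remains open. Our results also do not cover branching on dense disjunctions, an unlimited number of rounds along one path, or formulations whose constraints depend on the instance.
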